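**Research Article**

Claude

*Autonomous unpublished manuscript*

# Rigidity of Second-Order Pseudoconvex Functions and of Second-Order Symmetric Dual Programs

We classify the $C^2$ functions on $R^n$ that are second-order pseudoconvex in the classical sense, at all points and for all auxiliary vectors. They are the convex quadratics, together with the functions of one linear form or of one distance $|Ax-b|$ whose profiles satisfy explicit inequalities. Consequently their gradients are pointwise positive multiples of the gradient of a convex quadratic. This last property holds on any open convex domain if the Hessian has rank at least three somewhere, but it can fail on a planar disc. We then consider $C^2$ kernels on $R^n\times R^m$, $n,m\ge2$, with everywhere nonsingular partial Hessians. If second-order Mond-Weir symmetric weak duality holds for all polyhedral constraint sets, and the mixed Hessian has rank at least two at a single point, then the kernel is a quadratic polynomial.

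## 1. Introduction

A dual program is useful because each of its feasible points certifies a bound for the primal. Symmetric duality began with the quadratic programs of Dorn [1] and Cottle [2], and Dantzig et al. [3] extended it to nonlinear kernels. Since then, a principal aim of the subject has been to enlarge the class of kernels for which the bounds are valid.

Mangasarian [4] introduced duals containing second derivatives, and Mond [5] introduced second-order convexity to justify them. Bector and Chandra [6] treated Mond-Weir-type symmetric programs under the weaker assumption of second-order pseudoconvexity, also called pseudobonvexity. Hou and Yang [7] and Gulati and Gupta [8] added support functions. Agarwal et al. [9] combined a Wolfe block and a Mond-Weir block in a mixed model. Further variants, with individual examples, continue to appear [10].

These papers assume generalized convexity and deduce duality. They leave open which functions satisfy the assumptions, and therefore how far second-order duality reaches beyond quadratic programming. The closest earlier work known to us is that of Zălinescu [11], who characterized many such notions by inequalities from which the auxiliary parameters have been eliminated. Lemma 2.2 below is an inequality of this kind, and we do not claim it as new. Our problem is to find all its solutions.

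We first observe that classical second-order pseudoconvexity is necessary for weak duality under all linear constraints (Theorem 3.1). We prove a rigidity theorem on arbitrary convex domains under a rank condition (Theorem 3.3), and a complete classification of $C^2$ functions on $R^n$ with no rank condition (Theorem 3.5). For kernels with $n,m\ge2$ and nonsingular partial Hessians, we show that either the kernel is quadratic or one of its two variables enters only through its distance from a fixed point (Theorem 3.6). Section 4 applies these results to the model of [9].

The proofs connect duality with affine differential geometry. They rest on a quantity that is conserved along plane sections of level sets. For smooth functions of two variables, the same quantity appears in Tabachnikov's work on outer billiards [12]. In higher dimensions we adapt the classical Maschke-Pick-Berwald characterization of quadrics [13]. In the plane the level curves turn out to follow the affine curve-shortening flow [14], and we use the classification of its compact ancient solutions by Chen [15] and Ivaki [16].

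## 2. Preliminaries

Let $\Omega\subseteq R^n$ be open and convex, let $\psi\in C^2(\Omega)$, and write $g=\nabla\psi$, $H=\nabla^2\psi$. A *quadratic* is a polynomial of degree at most two. The Euclidean norm is denoted by $|\cdot|$.

*Definition 2.1.* The function $\psi$ is second-order pseudoconvex if, for all $x,u\in\Omega$ and $q\in R^n$,
$$(x-u)^T[g(u)+H(u)q]\ge0\ \Longrightarrow\ \psi(x)\ge\psi(u)-\tfrac12q^TH(u)q. \tag{2.1}$$
A kernel $K\in C^2(R^n\times R^m)$ is *admissible* if all the functions $K(\cdot,y)$ and $-K(x,\cdot)$ are second-order pseudoconvex.

This is [9, Definition 2.4] with the classical functional $F(x,u;a)=(x-u)^Ta$, imposed for every $u$ and $q$. It is invariant under affine changes of variables.

**Lemma 2.2.** *The function $\psi$ is second-order pseudoconvex if and only if its restriction $\varphi$ to every line is convex and satisfies*
$$2\,(\varphi(s)-\varphi(s'))\,\varphi''(s)\le\varphi'(s)^2\quad\text{for all }s,s'. \tag{2.2}$$

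*Proof.* Put $d=x-u$ and $\Delta=\psi(u)-\psi(x)$, and evaluate $g,H$ at $u$. Then (2.2) says that $2\Delta\,d^THd\le(g^Td)^2$.

Taking $x=u$ in (2.1) shows that $H$ is positive semidefinite. If $d^THd>0$, the choice $q=-(g^Td/d^THd)\,d$ gives (2.2). If $d^THd=0$, there is nothing to prove.

Conversely, assume convexity, (2.2), and the premise of (2.1). We may suppose $\Delta>0$, so that $g^Td<0$. Then
$$2\Delta\,d^THd\le(g^Td)^2\le(d^THq)^2\le(d^THd)(q^THq).$$
Hence $d^THd>0$ and $2\Delta\le q^THq$. □

**Lemma 2.3.** *Let $\psi$ be second-order pseudoconvex and let $g(u)^Tv=0$.*

(i) *Whenever $u+sv\in\Omega$,*
$$v^TH(u+sv)v\le v^TH(u)v,\qquad 0\le\psi(u+sv)-\psi(u)\le\tfrac12s^2v^TH(u)v. \tag{2.3}$$
*In particular, $\psi$ is constant on this line if $v^TH(u)v=0$.*

(ii) *Suppose that $\psi=h(Q)$ near $u$, where $Q$ is quadratic, $h\in C^2$, and $v^T\nabla^2Q\,v>0=\nabla Q(u)^Tv$. Then $h''(Q(u))\le0$.*

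*Proof.* Put $\varphi(s)=\psi(u+sv)-\psi(u)\ge0$. It suffices to consider $s>0$. If $\varphi(s)=0$, then $\varphi$ vanishes on $[0,s]$ and (2.3) is clear. Otherwise let $s_0$ be the last zero of $\varphi$ in $[0,s]$. By (2.2), on $(s_0,s]$,
$$\Big(\frac{\varphi'^2}{2\varphi}\Big)'=\frac{\varphi'(2\varphi\varphi''-\varphi'^2)}{2\varphi^2}\le0.$$
By l'Hôpital's rule, the quotient tends to $\varphi''(s_0)=\varphi''(0)$ at $s_0$. Thus $\varphi''\le\varphi'^2/(2\varphi)\le\varphi''(0)$, and integration proves (i).

In the situation of (ii), (2.3) gives $h(Q(u)+\sigma)\le h(Q(u))+\sigma h'(Q(u))$ for small $\sigma>0$. The assertion follows. □

We use interior Schauder regularity for linear parabolic equations with Hölder coefficients [17], and the following result.

**Theorem 2.4** (Chen [15], Ivaki [16]). *Suppose that a smooth family of closed convex plane curves of positive curvature $\kappa$, defined on a time interval $(-\infty,T)$, moves with inward normal speed $\kappa^{1/3}$. Then the curves are concentric homothetic ellipses.*

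The next lemma is needed only for kernels.

**Lemma 2.5.** *Let $\Sigma$ be a sphere in $R^m$, $m\ge2$. Let $p$ and $B$ be affine maps on $R^m$, with values in $R^n$ and in the symmetric $n\times n$ matrices. Suppose that*
$$B=\lambda I+c\,pp^T\quad\text{on }\Sigma$$
*for some real functions $\lambda,c$. If $p(\Sigma)$ spans a space of dimension at least two, then $c=0$ wherever $p\ne0$.*

*Proof.* Let $p(y_1)\neq0$, and choose $y_2\in\Sigma$ with $p(y_1),p(y_2)$ independent. Choose orthonormal coordinates whose first two axes span these vectors. Put $\pi=p_1+ip_2$ and $\omega=B_{11}-B_{22}+2iB_{12}$. Then $\omega=c\pi^2$.

Parametrize a circle in $\Sigma$ through $y_1,y_2$ rationally, with $y_1$ at $t=\infty$. We obtain
$$\pi=\frac{P(t)}{1+t^2},\qquad \omega=\frac{N(t)}{1+t^2},$$
where $P,N$ are complex polynomials, $\deg P=2$, and $\deg N\le2$. As $c$ is real, $N\bar P^2=\bar NP^2$.

Write $P=dP_0$, where the real polynomial $d$ is the monic greatest common divisor of $P$ and $\bar P$. Then $P_0$ and $\bar P_0$ are coprime, so $P_0^2$ divides $N$. Also $P_0$ is nonconstant, since the values of $\pi$ do not lie on one line through the origin.

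If $N\ne0$, then $\deg P_0=\deg d=1$ and $N$ is a constant multiple of $P_0^2$. At the real root of $d$ we have $\pi=0$, hence $N=0$, hence $P_0=\bar P_0=0$. This contradicts coprimality. Thus $N=0$, and so $c(y_1)=0$. □

## 3. Second-Order Symmetric Dual Programs and Their Kernels

Let $K\in C^2(R^n\times R^m)$, and let $X\subseteq R^n$ and $Y\subseteq R^m$ be nonempty polyhedra.

*Primal problem (SP)*

minimize $\;K(x,y)-\frac12r^T\nabla_{yy}K(x,y)r$

subject to
$$x\in X,\qquad (y'-y)^T[\nabla_yK(x,y)+\nabla_{yy}K(x,y)r]\le0\quad\forall y'\in Y. \tag{3.1}$$

*Dual problem (SD)*

maximize $\;K(u,v)-\frac12q^T\nabla_{xx}K(u,v)q$

subject to
$$v\in Y,\qquad (x'-u)^T[\nabla_xK(u,v)+\nabla_{xx}K(u,v)q]\ge0\quad\forall x'\in X. \tag{3.2}$$

For nonnegative orthants these are the usual second-order Mond-Weir symmetric programs. *Weak duality* means that no feasible value of (SD) exceeds a feasible value of (SP).

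**Theorem 3.1** (Weak duality). *Weak duality holds for all $X,Y$ if and only if $K$ is admissible. Necessity already follows from the case in which $X,Y$ are half-spaces.*

*Proof.* If $K$ is admissible, take $y'=v$ in (3.1) and $x'=x$ in (3.2). By (2.1), $K(x,v)$ is at most the primal value and at least the dual value. This is the standard argument.

Conversely, suppose that $(x-u)^Tb\ge0$, where $b=\nabla_xK(u,v)+\nabla_{xx}K(u,v)q$. Take
$$X=\{x':(x'-x)^Tb\ge0\},\qquad Y=\{y':(y'-v)^T\nabla_yK(x,v)\le0\}.$$
If a normal vector is zero, use any half-space containing $x$, respectively $v$. The triples $(x,v,0)$ and $(u,v,q)$ are feasible, and weak duality gives (2.1) for $K(\cdot,v)$. The other variable is treated symmetrically. □

Thus any form of generalized convexity that guarantees weak duality under all linear constraints implies the classical one. We now derive the conservation law on which the classification depends. It requires no third derivatives.

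**Lemma 3.2** (Conservation law). *Let $\psi$ be second-order pseudoconvex. For fixed $a,b\in R^n$, put $V=(g^Ta)b-(g^Tb)a$. Then $E=V^THV$ is constant along every trajectory of $V$.*

*Proof.* The field $V$ is $C^1$, and $g^TV=0$. Its derivative in its own direction is
$$V'=(V^THa)b-(V^THb)a,$$
and this vector satisfies $V^THV'=0$. By continuity of $H$ and (2.3),
$$E(u+sV(u))=V(u)^TH(u+sV(u))V(u)+o(|s|)\le E(u)+o(|s|),$$
uniformly for $u$ in compact sets.

Let $\gamma$ be a trajectory. Add these inequalities along the Euler polygon with $N$ steps of size $T/N$ starting at $\gamma(0)$. The polygons converge to $\gamma$, and the total error tends to zero. Hence $E(\gamma(T))\le E(\gamma(0))$. Starting at $\gamma(T)$ with steps $-T/N$ gives the reverse inequality. □

Near a point where $\partial_n\psi<0$, write $x=(z,x_n)$ and represent the level set $\{\psi=t\}$ as a graph $x_n=f(z,t)$. The function $f$ is $C^2$ and jointly convex. Put
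$$\rho(z,t)=-\partial_n\psi(z,f(z,t))=-1/f_t,$$
which is positive and $C^1$. Subscripts on $f$ and $\rho$ denote derivatives. For $a=-e_n$ and $b=(v,0)$, we have $V=\rho\,(v,f_v)$. Differentiating $\psi(z,f)=t$ twice gives $E=\rho^3f_{vv}$. Therefore
$$\partial_v(\rho^3f_{vv})=0\qquad\text{for every }v\in R^{n-1}. \tag{3.3}$$

**Theorem 3.3** (Rigidity on a convex domain). *Let $\psi$ be second-order pseudoconvex on $\Omega$. Suppose that at some point $g\ne0$ and the form $H$ has rank at least two on $g^\perp$. Then there are a convex quadratic $Q$ and a positive function $\lambda$ such that*
$$\nabla\psi=\lambda\nabla Q\quad\text{on }\Omega. \tag{3.4}$$
*The hypothesis holds, in particular, if $H$ has rank at least three somewhere.*

*Proof.* Let $\Omega'$ be the open set of points satisfying the hypothesis. Near a point where $H$ has rank at least three, there are such points with $g\neq0$. They belong to $\Omega'$, because restriction to a hyperplane lowers the rank of a semidefinite form by at most one. This proves the last assertion.

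In Steps 1-3 we work near a point of $\Omega'$, with $z$ in a ball on which $D_z^2f$ has rank at least two.

*Step 1: each level set is smooth.* Fix $t$ and put $S=\rho^3D^2_zf$. Equation (3.3) and its polarization give, in distributions,
$$\partial_vS(v,v)=0,\qquad \partial_wS(v,v)+2\partial_vS(v,w)=0.$$
Applying $\partial_v$ to the second identity gives $\partial_v^2S(v,w)=0$. Interchanging $v,w$ in that identity and applying $\partial_v^2$ then gives $\partial_v^3S(w,w)=0$. So the entries of $S$ are quadratics.

Put $\mu=\rho^{-3}$. The $C^1$ one-form $\mu S(v,\cdot)=df_v$ is closed, so
$$d\log\mu\wedge S(v,\cdot)=-d\big(S(v,\cdot)\big)\qquad\text{for every }v.$$
Since $S$ has rank at least two, this is an injective linear system for $d\log\mu$, with smooth coefficients and smooth right side. Hence $\rho$ and $f$ are smooth in $z$.

*Step 2: each level set lies on a quadric.* Equation (3.3) now reads
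$$\rho f_{vvv}+3\rho_vf_{vv}=0. \tag{3.5}$$
Its polarization is $d(\rho f_{vv})+2\rho_v\,df_v=0$. Exterior differentiation gives $d\rho_v\wedge df_v=0$. Thus $(D^2\rho)v$ is a multiple of $(D^2f)v$ whenever the latter is nonzero.

If $(D^2f)v$ and $(D^2f)w$ are independent, comparison with $v+w$ shows that the two multipliers agree. As the rank is at least two, $D^2\rho=\gamma D^2f$ for a smooth scalar function $\gamma$. Differentiating $d\rho_v=\gamma\,df_v$ gives $d\gamma\wedge df_v=0$ for all $v$. So $\gamma$ is constant and $\rho=\gamma f+\ell$, with $\ell$ affine in $z$.

The third derivative of $U=\frac12\gamma f^2+\ell f$ in the direction $v$ is the left side of (3.5). Hence $U$ is quadratic. The quadratic
$$Q_t(z,x_n)=U(z)-\tfrac12\gamma x_n^2-\ell(z)x_n$$
vanishes on the graph $\Gamma_t$ of $f(\cdot,t)$, and $\partial_nQ_t=-\rho$ there.

No open part of $\Gamma_t$ is flat, so $Q_t$ is irreducible of degree two. Coprime polynomials cannot vanish on a common hypersurface. Therefore every quadratic vanishing on an open part of $\Gamma_t$ is a scalar multiple of $Q_t$.

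*Step 3: one quadratic serves all nearby levels.* Let $N$ be the dimension of the space of quadratics. Choose $N-1$ points $z_j$ such that the conditions $P(z_j,f(z_j,t))=0$ on a quadratic $P$ are independent at $t=t_0$. For $t$ near $t_0$, their solutions form a line with a generator $P_t$ that is $C^1$ in $t$. Necessarily $P_t=c(t)Q_t$.

Differentiating $P_t(z,f(z,t))=0$ and using $f_t=-1/\rho$, we get $\dot P_t+c(t)=0$ on $\Gamma_t$. Hence $\dot P_t+c(t)$ is a multiple of $P_t$. Modulo constants, the nonzero curve $P_t$ therefore stays on a fixed line through the origin. So $Q=Q_{t_0}$ is constant on every nearby $\Gamma_t$.

Locally, then, $\psi=h(Q)$ with $h\in C^2$ and $h'>0$. Lemma 2.3(ii) gives $h''\le0$, and
$$h'\nabla^2Q=H-h''\nabla Q\nabla Q^T$$
shows that $Q$ is convex. By the uniqueness in Step 2, $Q$ is determined up to a positive factor and an additive constant. Thus (3.4) holds with a single $Q$ on a whole component $G$ of $\Omega'$.

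*Step 4: continuation.* Put $Z=\{g=0\}$ and $Z_Q=\{\nabla Q=0\}\cap\Omega$. The component of $\nabla Q$ in $\ker\nabla^2Q$ is constant. Consequently the rank of $\nabla^2Q$ on $(\nabla Q)^\perp$ is constant outside $Z_Q$. On $G$ the forms $H$ and $\lambda\nabla^2Q$ agree on $g^\perp$. Passing to limits, we see that $G$ is both open and closed in $\Omega\setminus(Z\cup Z_Q)$.

The set $Z_Q$ lies in an affine subspace of codimension at least two. By Lemma 2.3(i), $Z=\Omega\cap(u+\ker H(u))$ for each $u\in Z$, and $Z\ne\Omega$.

Suppose that $Z$ has codimension one. Then $g$ and $\nabla Q$ are parallel throughout one side of it. Let $e$ be the unit normal pointing into that side. For $u\in Z$, the vector $g(u+se)/s$ tends to $H(u)e$, a positive multiple of $e$. Thus $\nabla Q$ is normal to $Z$, and $Q$ is constant on $Z$. Since $Q$ is convex, $\nabla^2Q$ has rank at most one, a contradiction.

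Hence $\Omega\setminus(Z\cup Z_Q)$ is connected and equals $G$. Suppose finally that $u$ belongs to exactly one of $Z,Z_Q$. Choose a ray from $u$ that initially lies in $G$, along which the function with nonzero gradient has negative derivative. By (3.4), the other function also decreases along the ray, although it is minimal at $u$. Therefore $Z=Z_Q$, and we may put $\lambda=1$ on this set. □

In two variables the local conclusion is false, as Section 4 shows. A global argument restores it.

**Theorem 3.4** (Rigidity in the plane). *Let $\psi$ be second-order pseudoconvex on $R^2$ and constant on no line. Then $\psi$ is quadratic, or its level curves are concentric homothetic ellipses.*

*Proof.* For $t>\inf\psi$, the convex set $\{\psi\le t\}$ has interior points and contains no line. Its boundary $\Gamma_t$ is therefore connected. By Lemma 2.3(i), it has positive curvature $\kappa$. For orthonormal $a,b$, Lemma 3.2 shows that $E=\kappa|g|^3$ has a constant value $c(t)$ on $\Gamma_t$. The function $c$ is positive and continuous.

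Introduce a new parameter by $d\tau=c(t)^{-1/3}dt$. Since $\rho^3f_{zz}=c(t)$, each local graph satisfies
$$f_\tau=-f_{zz}^{1/3}. \tag{3.6}$$
In the time $-\tau$, this is motion with inward normal speed $\kappa^{1/3}$.

We check smoothness. The derivative $f_{\tau z}=c^{1/3}f_{tz}$ is continuous, and $f_{zz}=-f_\tau^3$, so $f_{zzz}$ is continuous. Thus $p=f_z$ is a classical solution of
$$-p_\tau=\tfrac13p_z^{-2/3}p_{zz}.$$
As $p_\tau$ and $p_{zz}$ are locally bounded, $p_z$ is locally Hölder continuous in both variables. Repeated use of Schauder regularity shows that $f$ is smooth in $(z,\tau)$. It follows that $\tau$ is a smooth function of $x$ with nonzero gradient, and that $\psi=k(\tau)$ with $k\in C^2$ and $k'>0$.

*Bounded sublevel sets.* Let $r(\tau)$ be the distance from a minimizer to the level curve. At a nearest point the curvature is at most $1/r$, so the upper right derivative of $r^{4/3}$ is at most $4/3$. As $t\to\infty$, we have $r\to\infty$ and hence $\tau\to\infty$. Theorem 2.4 applies.

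*Unbounded sublevel sets.* Take the positive $x_2$-axis along a recession direction, so that $\partial_2\psi\le0$. Equality at a point would make $\psi$ constant on a vertical half-line, and then on a line by Lemma 2.3(i). So $\partial_2\psi<0$ everywhere. Each level curve is the graph of a convex function over an open interval. Since the graph is closed, $f\to+\infty$ at any finite endpoint.

Put
$$w=f_{zz}^{1/3},\qquad M=ww_{zz}-3w_z^2,\qquad\theta=k''/k'.$$
By (3.6), $f_\tau=-w$ and $f_{\tau\tau}=-w_\tau=w_{zz}/(3w^2)$. In the original variables $(z,t)$, the Hessian determinant of $f$ is $(M/3+\theta w^4)/k'^2$. Joint convexity gives
$$\theta w^4\ge-M/3. \tag{3.7}$$

Next fix a point of a level curve, taken to be $z=0$, $\tau=0$. After subtracting its tangent line from $f$, we have
$$f(z,0)=\tfrac12w^3z^2+\tfrac12w^2w_zz^3+\big(\tfrac14ww_z^2+\tfrac18w^2w_{zz}\big)z^4+O(z^5),$$
$$f_\tau(z,0)=-w-w_zz-\tfrac12w_{zz}z^2+O(z^3),$$
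with coefficients evaluated at the point. Solving $f(z,\tau)=0$ shows that along the tangent line
$$\tau=\tfrac12w^2z^2-\tfrac1{12}Mz^4+O(z^5). \tag{3.8}$$
The increment of $\psi$ on this line is therefore
$$k'\Big[\tfrac12w^2z^2+\big(\tfrac18\theta w^4-\tfrac1{12}M\big)z^4\Big]+o(z^4).$$
By (2.3),
$$\theta w^4\le2M/3. \tag{3.9}$$

Inequalities (3.7) and (3.9) imply $M\ge0$. Since $(w^{-2})_{zz}=-2M/w^4$, the positive function $w^{-2}$ is concave in $z$. Near a finite endpoint it would be bounded below by a positive multiple of the distance $\delta$ to that endpoint. Then $f_{zz}=O(\delta^{-3/2})$ and $f$ would be bounded, a contradiction.

So every level curve is a graph over $R$. A positive concave function on $R$ is constant, so $w_z=0$, and then $w_\tau=0$. Thus $f$ is a quadratic in $z$ minus $w\tau$, with $w$ constant, and $\tau$ is a quadratic in $x$. Finally $M=0$, so (3.7) and (3.9) give $\theta=0$. Hence $\psi$ is quadratic. □

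**Theorem 3.5** (Classification). *A function $\psi\in C^2(R^n)$ is second-order pseudoconvex if and only if it has one of the following forms:*

(a) *$\psi$ is a convex quadratic;*

(b) *$\psi(x)=k(a^Tx)$, where $k\in C^2(R)$ is convex and bounded below, and $2(k-\inf k)k''\le k'^2$;*

(c) *$\psi(x)=h(|Ax-b|^2)$, where $A$ is an $r\times n$ matrix of rank $r\ge2$ and, for $0<\sigma\le s$,*
$$h'(s)>0,\qquad h'(s)+2sh''(s)\ge0,$$
$$\big(h(s)-h(s-\sigma)\big)\big(h'(s)+2\sigma h''(s)\big)\le\sigma h'(s)^2. \tag{3.10}$$

*In case* (c), *$h$ is concave. In every case (3.4) holds for some convex quadratic $Q$, so $\psi$ and $Q$ have the same minimizers on every convex set.*

*Proof.* Let $\psi$ be second-order pseudoconvex. A convex function on $R^n$ that is constant on a line is constant on each parallel line. Factoring out these directions, we obtain a function on $R^r$ that is constant on no line.

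If $r\le1$, Lemma 2.2 gives (a) or (b), since (2.2) forces $k''=0$ when $k$ is unbounded below. If $r=2$, Theorem 3.4 gives (a) or the representation in (c).

Let $r\ge3$. By Lemma 2.3(i), $H$ is positive definite on $g^\perp$, so Theorem 3.3 applies. The resulting $Q$ is constant on no line. In suitable affine coordinates, and up to a constant, it is $|x|^2$ or $|z|^2-x_r$. Its level sets are connected, so $\psi=h(Q)$. In the second case $h$ is convex, by restriction to the $x_r$-axis, and concave, by Lemma 2.3(ii). Then $\psi$ is quadratic.

Now consider the representation in (c). Lemma 2.3(ii) gives $h''\le0$, and $h'>0$ by convexity, because the reduced function is minimal only at its center. The nonconstant restrictions to lines are, after affine reparametrization, exactly the functions $h(s_0+t^2)$ with $s_0\ge0$. Put $\sigma=t^2$ and $s=s_0+\sigma$. Convexity and (2.2) then become the stated inequalities. This proves both their necessity and their sufficiency. The sufficiency of (a) and (b) is immediate from Lemma 2.2.

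It remains to check (3.4) in case (b), for nonconstant $k$. By Lemma 2.3(i), $k$ has at most one minimizer $s_0$. Take $Q=(a^Tx-s_0)^2$ if there is one, and $Q=\pm a^Tx$ otherwise. Finally, (3.4) shows that the convex functions $\psi$ and $Q$ have the same first-order optimality conditions on every convex set. □

Imposing the condition in both variables produces further rigidity.

**Theorem 3.6** (Rigidity of kernels). *Let $n,m\ge2$ and $K\in C^2(R^n\times R^m)$, with $\nabla_{xx}K$ and $\nabla_{yy}K$ nonsingular everywhere. Suppose that weak duality holds between (SP) and (SD) for all half-spaces $X,Y$. Then $K$ is quadratic, or*
$$K(x,y)=\Phi(|A(x-a)|,y)\quad\text{or}\quad K(x,y)=\Phi(x,|B(y-b)|), \tag{3.11}$$
*for a function $\Phi$, a fixed nonsingular matrix $A$ or $B$, and a fixed point $a$ or $b$. In particular, $K$ is quadratic if $\nabla_{xy}K$ has rank at least two at one point.*

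*Proof.* By Theorems 3.1 and 3.5, each $K(\cdot,y)$ is an increasing concave function of a positive definite quadratic, with center $a(y)$. The same holds for $-K(x,\cdot)$, with center $b(x)$.

*Step 1: the shape of the level ellipsoids is fixed.* Write
$$K(x,y)=K(x,b(x))-k_x(\|y-b(x)\|_x),$$
where $\|\cdot\|_x$ is an inner product norm and $k_x$ is convex and strictly increasing, with $k_x(0)=0$. Given $x,x'$ and $0<\varepsilon<1$, write $x=(1-\varepsilon)x'+\varepsilon x''$. Convexity gives
$$K(x,y)\le(1-\varepsilon)K(x',y)+\varepsilon K(x'',b(x'')).$$
Both $K(x,y)$ and $K(x',y)$ tend to $-\infty$ as $|y|\to\infty$. Using also the inequality with $x,x'$ interchanged, and letting $\varepsilon\to0$, we obtain
$$K(x,y)/K(x',y)\longrightarrow1\qquad(|y|\to\infty). \tag{3.12}$$

If the two norms were not proportional, there would be $e_1,e_2$ with $\|e_1\|_{x'}=\|e_2\|_{x'}$ and $\|e_1\|_x>\|e_2\|_x$. At $y_i=b(x')+te_i$, the two values $K(x',y_i)$ are equal. But $k_x(r)/r$ is nondecreasing, so
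$$\liminf_{t\to\infty}\frac{K(x,y_1)}{K(x,y_2)}\ge\frac{\|e_1\|_x}{\|e_2\|_x}>1.$$
This contradicts (3.12).

The same argument applies in the other variable. After fixed linear changes of $x$ and of $y$,
$$K(x,y)=\alpha\big(\tfrac12|x-a(y)|^2,y\big)=-\beta\big(\tfrac12|y-b(x)|^2,x\big). \tag{3.13}$$
Denoting the first argument by $s$, we have $\alpha_s,\beta_s>0$ and $\alpha_{ss},\beta_{ss}\le0$ for $s>0$.

The maps $a,b$ are $C^2$. Indeed, by the implicit function theorem, $m+1$ affinely independent points on a level sphere of $K(x,\cdot)$ can be chosen locally as $C^2$ functions of $x$, and $b(x)$ is their circumcenter. It follows that $\alpha,\beta$ are $C^2$ for $s>0$.

*Step 2: comparison of the two representations.* Fix $x$ and $s>0$. Let $\Sigma(x,s)$ be the sphere on which $\zeta=y-b(x)$ satisfies $\frac12|\zeta|^2=s$. On it,
$$p:=\nabla_xK=\beta_s\,b'(x)^T\zeta-\nabla_x\beta(s,x) \tag{3.14}$$
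is affine in $\zeta$. In the second representation in (3.13), the only part of $\nabla_{xx}K$ that is not affine in $\zeta$ is $-\beta_{ss}\,b'^T\zeta\zeta^Tb'$. Hence $\nabla_{xx}K+(\beta_{ss}/\beta_s^2)pp^T$ is affine on the sphere. By the first representation, this matrix equals
$$\alpha_sI+\Big(\frac{\alpha_{ss}}{\alpha_s^2}+\frac{\beta_{ss}}{\beta_s^2}\Big)pp^T \tag{3.15}$$
where $p\ne0$. Where $p=0$, we have $x=a(y)$, and it is a multiple of $I$ by rotational symmetry.

Call $(x,s)$ *active* if the values of $p$ on $\Sigma(x,s)$ span a space of dimension at least two. This is an open condition. For an active pair, Lemma 2.5 shows that the coefficient of $pp^T$ in (3.15) vanishes. Both its summands are nonpositive. Therefore $\beta_{ss}(s,x)=0$, and $\nabla_{xx}K$ is a scalar matrix at every point of the sphere.

Call $x$ active if some $(x,s)$ is active. We claim that $(x,s)$ is then active for all but at most one $s>0$. By (3.14), $b'(x)\ne0$, and the claim is clear if $b'(x)$ has rank at least two.

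If the rank is one, let $N(s)$ be the component of $\nabla_x\beta(s,x)$ orthogonal to the range of $b'(x)^T$. The pair is active exactly when $N(s)\ne0$. Near an active pair $\beta$ is affine in $s$, so the $C^1$ function $N$ is affine on each component of $\{N\ne0\}$. At a positive endpoint of a component, $N=0$ and $N'\ne0$, so the same affine formula continues on the other side. Thus $N$ is affine and not identically zero, which proves the claim.

By continuity, for active $x$ the function $K(x,\cdot)$ is quadratic, and both partial Hessians are scalar matrices at $(x,y)$ for every $y$. Active points $y$ are defined symmetrically and have the corresponding properties.

*Step 3: the quadratic case.* Suppose that, for some skew-symmetric matrices $J_1,J_2$, the function
$$(J_1\nabla_xK)^T\,\nabla_{xy}K\,(J_2\nabla_yK) \tag{3.16}$$
is not identically zero. At a point where it is nonzero, the direction of $\nabla_xK$ varies along the level sphere in $y$, and conversely. So both $x$ and $y$ are active there. Choose an open ball $W$ of active points containing such an $x$.

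In dimension at least two, a function with scalar Hessian on a ball is a linear combination of $1$, the coordinates, and the squared norm. Applying this in each variable, we see that on $W\times R^m$ the kernel is a polynomial $P$ in
$$\operatorname{span}\{1,x_i,|x|^2\}\otimes\operatorname{span}\{1,y_j,|y|^2\}.$$
There (3.16) is a nonzero polynomial, so the active points $y$ are dense in $R^m$. For each of them, $K(\cdot,y)$ is a quadratic that agrees with $P(\cdot,y)$ on $W$. Hence $K=P$ everywhere.

The partial Hessians now have the form
$$\nabla_{xx}K=(c_1+l_1^Ty+\gamma|y|^2)I,\qquad\nabla_{yy}K=(c_2+l_2^Tx+\gamma|x|^2)I,$$
with the same $\gamma$. The first is positive definite and the second is negative definite everywhere. Thus $\gamma=0$, $l_1=0$, $l_2=0$, and $K$ is quadratic.

*Step 4: the remaining case.* Suppose that (3.16) always vanishes. Since $\nabla_xK=\alpha_s(x-a(y))$, this means that
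$$a'(y)\eta\in\operatorname{span}\{x-a(y)\}\quad\text{if }x\ne a(y),\ y\ne b(x),\ \eta\perp y-b(x). \tag{3.17}$$
Assume that $a$ is not constant. A strictly convex-concave kernel has at most one saddle point. Hence the points $y$ with $a'(y)\ne0$ and $y\ne b(a(y))$ form a nonempty open set.

Fix such a $y$, and let $x\to a(y)$ in (3.17) along two independent directions. It follows that $a'(y)$ vanishes on $(y-b(a(y)))^\perp$. Its range is therefore a line $L$.

For $x\notin a(y)+L$, (3.17) now forces $y-b(x)$ to be a multiple of $y-b(a(y))$. Such $x$ are dense, so $b(R^n)$ lies on a line through $y$. This holds for an open set of $y$ in $R^m$, and $m\ge2$. Hence $b$ is constant.

So $a$ or $b$ is constant, which is (3.11). For such a kernel, differentiation of (3.13) shows that $\nabla_{xy}K$ has rank at most one everywhere. □

## 4. Special Cases

We apply the results to the nondifferentiable and mixed models, and give examples showing that the exceptions occur.

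(i) *Two linear perturbations.* Let $n\ge2$ and let $\psi\in C^2(R^n)$ have nonsingular Hessian everywhere. If $\psi$ and $\psi+w^Tx$ are both second-order pseudoconvex for one $w\ne0$, then $\psi$ is quadratic.

To see this, use Theorem 3.5 to choose coordinates in which $\psi=h(|x|^2)$, with $h$ concave. The perturbed function is symmetric about its minimizer $c\neq0$. The common Hessian is thus even about both $0$ and $c$, so $H(2jc)=H(0)$ for all integers $j$. Its eigenvalue on $c^\perp$ gives $h'(4j^2|c|^2)=h'(0+)$. Since $h'$ is nonincreasing, it is constant.

(ii) *Support functions.* The models in [7, 9] contain the support functions of nonempty compact convex sets $C,D$. Imposed globally with the classical functional, their Mond-Weir hypothesis says that $K+w^Tx-z^Ty$ is admissible for all $w\in C$ and $z\in D$. Suppose that $n,m\ge2$, that the partial Hessians are nonsingular everywhere, and that $C,D$ are not both singletons. Then $K$ is quadratic or $\nabla_{xy}K\equiv0$.

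Indeed, let $C$ contain two points. By (i),
$$K=\tfrac12x^TA(y)x+x^Tl(y)+k(y).$$
Concavity in $y$ for arbitrarily large $x$ makes each $x^TA(y)x$ concave. Being nonnegative, it is constant. Then $\pm x^Tl(y)$ are both concave, so $l$ is affine. If $l$ is constant, $\nabla_{xy}K\equiv0$. Otherwise (i), applied in the variable $y$, shows that $k$ is quadratic.

(iii) *The mixed model.* The Wolfe block of [9] assumes second-order convexity. In its global classical form, this property implies (2.1) and survives the addition of any linear function. By (2.3), $v^THv$ is then constant along every line of direction $v$. This recovers the familiar fact that such functions are quadratic.

A convex-concave kernel that is quadratic in each variable is jointly quadratic. Its quartic part must be both nonnegative and nonpositive, and its partial Hessians are then affine and semidefinite, hence constant. Consequently, under the global classical hypotheses, the whole $C^2$ kernel of the mixed model is quadratic whenever its Mond-Weir block satisfies the assumptions of (ii) and has a mixed Hessian that is not identically zero.

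(iv) *A nonquadratic example.* The restrictions of $\sqrt{1+|x|^2}$ to lines are $\varphi=\sqrt{c^2+s^2}$ with $c\ge1$. For them (2.2) reduces to $2c^2\le\varphi(\varphi+c)$, which is true. So case (c) of Theorem 3.5 contains nonquadratic functions. The kernel $\sqrt{1+|x|^2}-\sqrt{1+|y|^2}$ shows that the alternative (3.11) cannot be omitted.

(v) *Rank three is sharp.* Let $F''=F^3$, $F(0)=1$, $F'(0)=0$, and put
$$\psi(x_1,x_2)=-\tfrac32\big(x_2/F(x_1)\big)^{2/3}.$$
At $(0,1)$ the Hessian is $\operatorname{diag}(1,1/3)$. With $\tau=\psi$, the level curves satisfy (3.6), and $w=M=1$ at this point. By (3.8), on lines tangent to level curves near $(0,1)$,
$$\varphi'^2-2(\varphi-\min\varphi)\varphi''=\tfrac12w^2Mz^4+O(z^5)\ge0$$
for uniformly small $z$. On all other lines, $|\varphi'|$ is bounded away from zero close to $(0,1)$, by strong convexity. So (2.2) holds on a sufficiently small disc.

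The level curve through $(0,c)$ has horizontal tangent and curvature $c$. If (3.4) held, we would have $\partial_1^2Q=-c\,\partial_2Q(0,c)$ for $c$ near $1$. This is impossible, since the left side is constant and $\partial_2Q(0,c)$ is a nonzero affine function. Thus Hessian rank two does not suffice in Theorem 3.3, and Theorem 3.4 has no local version.

## 5. Concluding Remarks

For $C^2$ data on the whole space, classical second-order pseudoconvexity admits nonquadratic objectives, but each has the same optimal solutions on convex sets as a convex quadratic. In the nondegenerate symmetric setting, an interaction of rank two forces the kernel itself to be quadratic, which is the setting of [1, 2].

These results concern weak duality under all linear constraints, or equivalently the classical hypotheses imposed globally. They do not exclude other kernels for one fixed pair of constraint sets and a specially chosen functional $F$. It remains open whether duals built from Taylor polynomials of higher degree force the level sets to be algebraic in a similar way.
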